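# Preserving a bound on the performance of a feedback policy with few transitions: an entropy law

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $T$-stage return of a policy on a deterministic Lipschitz system can be bounded from below by stitching together $T$ sampled transitions. We ask how many transitions the best guarantee depends on. We first compute, at the cost of the stitching algorithm, the highest bound that can be inferred from sampled rewards and distances. Its bracket can be narrower by a factor linear in $T$. We then determine the worst-case loss incurred by keeping only $m$ transitions. The loss is governed by the binary entropy $H$ of $1/(1+L_h)$, where $L_h$ is the Lipschitz constant of the policy. When the closed-loop Lipschitz constant exceeds one, the normalized loss is asymptotic to $HT/\log_2(m/T)$ for superlinear, subexponential $m$. For $m=2^{RT}$ it tends to $\lfloor H/R\rfloor$, provided that $H/R$ is not an integer. Without feedback, $T(T+1)/2$ transitions lose nothing.**

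## I. Introduction

In batch-mode reinforcement learning, a policy often has to be certified from recorded transitions alone. Fonteneau, Murphy, Wehenkel and Ernst [6] showed how to do this when the dynamics, the reward and the policy are deterministic and Lipschitz continuous. They search the sample for a sequence of $T$ four-tuples, add up its rewards, and subtract a penalty for each discontinuity. They also suggest using such bounds to pick out a concise set of influential four-tuples.

Later work has studied sharper bounds in several settings. For open-loop action sequences in Euclidean space, the exact worst-case return is NP-hard to compute, and trust-region and Lagrangian relaxations improve on stitching [5]. Lipschitz value iteration [11] optimizes over value functions with a given Lipschitz constant. Sharp bounds for one-stage problems are given in [7], and Lipschitz enclosures are propagated forward by interval arithmetic in [2]. Procedures for selecting concise samples have been proposed and tested in [4], [10]. To our knowledge, no earlier work determines how large a subsample must be to preserve such a guarantee.

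For the bound of [6] this question is trivial, since $T$ four-tuples reproduce it. We ask whether this conciseness belongs to the problem or only to that bound. We show that it belongs to the bound: for a feedback policy, the best guarantee can depend on exponentially many four-tuples, and the exponent is a Shannon entropy.

The mechanism is the following. To certify that the system passes near a sampled state-action pair, one may use one earlier four-tuple to locate the state and another to locate the action. An optimal certificate is therefore a binary tree. Its branches carry the weights $1/(1+L_h)$ and $L_h/(1+L_h)$, which define a random source. A subsample acts as a dictionary for parsing this source, and a penalty is paid whenever a phrase ends.

Our tools are classical: the Fréchet–Kuratowski embedding [8], McShane's extension formula [9], Tunstall–Khodak dictionaries [12], [3], and the counting of typical sequences [1]. Using different four-tuples for different rewards is already a feature of the two-stage trust-region bound of [5].

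Section II sets the notation, and Section III derives the best bound based on distances. Section IV gives a selection algorithm, which Section V proves to be asymptotically optimal. Section VI determines the loss of the bound of [6], and Section VII concludes.

## II. Formulation of the problem

Let $X$ and $U$ be normed spaces. From an initial state $x_0$, a policy $h$ generates
$$u_t=h(t,x_t),\qquad x_{t+1}=f(x_t,u_t),\qquad t=0,\dots,T-1,$$
and earns $J=\sum_{t=0}^{T-1}\rho(x_t,u_t)$. Known positive constants $L_f,L_\rho,L_h$ satisfy
$$\begin{aligned}
\|f(x,u)-f(x',u')\|&\le L_f(\|x-x'\|+\|u-u'\|),\\
|\rho(x,u)-\rho(x',u')|&\le L_\rho(\|x-x'\|+\|u-u'\|),\\
\|h(t,x)-h(t,x')\|&\le L_h\|x-x'\|.
\end{aligned}\tag{1}$$
The maps $f$ and $\rho$ are observed only through a finite nonempty set $\mathcal F$ of four-tuples $(x^l,u^l,r^l,y^l)$, with $r^l=\rho(x^l,u^l)$ and $y^l=f(x^l,u^l)$. We identify a four-tuple with its index $l$. We call $(X,U,f,\rho,h,x_0,\mathcal F)$ an *instance*, and a nonempty set $S\subseteq\mathcal F$ a *subsample*.

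Logarithms are in base two. We write
$$L=L_f(1+L_h),\qquad p_0=\frac1{1+L_h},\qquad p_1=\frac{L_h}{1+L_h},$$
$$\mu=\min(p_0,p_1),\qquad H=-p_0\log p_0-p_1\log p_1 .$$
Thus $p_0L=L_f$ and $p_1L=L_hL_f$. For $t\ge1$, the state and action discontinuities between two four-tuples are
$$\delta_{t,0}(k,l)=\|y^k-x^l\|,\qquad \delta_{t,1}(k,l)=\|h(t,y^k)-u^l\|.$$

For a sequence $\tau=(l_0,\dots,l_{T-1})$, let $\delta_0=\|x_0-x^{l_0}\|+\|u_0-u^{l_0}\|$, and let $\delta_t=\sum_{i=0,1}\delta_{t,i}(l_{t-1},l_t)$ for $t\geq 1$. After an exchange of summations, the bound of [6] reads
$$B^*=\max_{\tau\in\mathcal F^T}\sum_{t=0}^{T-1}\big(r^{l_t}-L_\rho A_t(\tau)\big),\qquad A_t(\tau)=\sum_{s=0}^tL^{t-s}\delta_s. \tag{2}$$

Let $X_0$ consist of $x_0$ and all the $x^l$ and $y^l$. Let $U_0$ consist of all the $u^l$ and all the $h(t,x)$ with $x\in X_0$. A *metric rule* receives $T$, the constants in (1), the sampled rewards, and the distances between the labelled points of $X_0$ and between those of $U_0$. It must return a lower bound on $J$ for every instance. The bound (2) is a metric rule. The Lagrangian relaxation of [5] is not, since it relies on Euclidean geometry.

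Our aim is to find the best metric rule and the number of four-tuples needed to preserve its value.

## III. Computing the best metric bound

For a subsample $S$ and any $l\in\mathcal F$, set $d_0^S(l)=\|x_0-x^l\|+\|u_0-u^l\|$. For $t\ge1$, set
$$d_t^S(l)=d_{t,0}^S(l)+d_{t,1}^S(l),\qquad d^S_{t,i}(l)=\min_{k\in S}\big\{p_iL\,d_{t-1}^S(k)+\delta_{t,i}(k,l)\big\}. \tag{3}$$
Define
$$B(S)=\sum_{t=0}^{T-1}\max_{l\in S}\big\{r^l-L_\rho d_t^S(l)\big\}. \tag{4}$$
We omit the superscript when $S=\mathcal F$, and put $\alpha_t=\min_{l\in\mathcal F}d_t(l)$. Computing $B(\mathcal F)$ takes $O(T|\mathcal F|^2)$ operations, as does computing $B^*$.

**Lemma 3.1 (Distances to the true trajectory):** For all $S$, $t$ and $l\in\mathcal F$,
$$\|x_t-x^l\|+\|u_t-u^l\|\le d_t^S(l). \tag{5}$$
Moreover, for $t\ge1$, $k,l\in\mathcal F$ and $i\in\{0,1\}$,
$$\delta_{t,i}(k,l)\le p_iL\,d_{t-1}(k)+d_{t,i}(l),\qquad \alpha_t\ge L\alpha_{t-1}. \tag{6}$$

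*Proof:* Inequality (5) holds for $t=0$. If it holds for $t-1$, then (1) gives, for every $k\in\mathcal F$,
$$\|x_t-y^k\|\le p_0L\,d^S_{t-1}(k),\qquad \|u_t-h(t,y^k)\|\le p_1L\,d^S_{t-1}(k).$$
Hence $\|x_t-x^l\|\le d^S_{t,0}(l)$ and $\|u_t-u^l\|\le d^S_{t,1}(l)$, which proves (5). Taking $S=\mathcal F$ and applying the triangle inequality through $x_t$ or $u_t$ gives the first part of (6). The second part follows from (3). ■

The next theorem shows that (4) cannot be improved. The idea is that the recursion (3) is itself a Lipschitz system that agrees with the sample.

**Theorem 3.2 (Optimality of $B$):** For every instance:

1) $B^*\le B(\mathcal F)\le J$, and $B(S)\le B(\mathcal F)$ for every subsample $S$.

2) There are finite-dimensional normed spaces containing isometric copies of $X_0$ and $U_0$, and an $L_h$-Lipschitz policy on them that agrees with $h$ on $X_0$, with the following property. For every subsample $S$, the least return of this policy from $x_0$, over all systems that satisfy (1) and agree with $S$, is exactly $B(S)$.

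In particular, no metric rule applied to $S$ can exceed $B(S)$.

*Proof:* By (5), the $t$-th term of (4) is at most $\rho(x_t,u_t)$. Induction on $t$ gives $d_t(l)\le d_t^S(l)$ and $d_t(l_t)\le A_t(\tau)$. This proves 1).

For 2), use the spaces $\mathbb R^{X_0}$ and $\mathbb R^{U_0}$ with their maximum norms. Represent $x\in X_0$ by the function $x'\mapsto\|x-x'\|$, and do likewise for $U_0$. These embeddings are isometric. For $\xi\in\mathbb R^{X_0}$ and $\upsilon\in\mathbb R^{U_0}$, define
$$\begin{aligned}
\tilde h(t,\xi)(u)&=\min_{x\in X_0}\{L_h\xi(x)+\|h(t,x)-u\|\},\\
f_S(\xi,\upsilon)(x)&=\min_{k\in S}\{L_f(\xi(x^k)+\upsilon(u^k))+\|y^k-x\|\},\\
\rho_S(\xi,\upsilon)&=\max_{k\in S}\{r^k-L_\rho(\xi(x^k)+\upsilon(u^k))\}.
\end{aligned}$$
These maps satisfy (1), because coordinate evaluations are 1-Lipschitz.

At the copy of $x'\in X_0$, the first minimum is attained at $x=x'$, by (1). At the copy of $(x^l,u^l)$ with $l\in S$, the other two extrema are attained at $k=l$, again by (1). Thus $\tilde h$ agrees with $h$, and $(f_S,\rho_S)$ agrees with $S$.

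Let $(\xi_t,\upsilon_t)$ be the trajectory of this system from the copy of $x_0$. We claim that $\xi_t(x^l)+\upsilon_t(u^l)=d_t^S(l)$. This is clear for $t=0$. If it holds for $t-1$, then
$$\xi_t(x)=\min_{k\in S}\{p_0L\,d^S_{t-1}(k)+\|y^k-x\|\},$$
$$\upsilon_t(u)=\min_{k\in S}\min_{x\in X_0}\{p_1L\,d^S_{t-1}(k)+L_h\|y^k-x\|+\|h(t,x)-u\|\}.$$
The inner minimum is attained at $x=y^k$, and the claim follows.

The return of this system is therefore $B(S)$. By 1), applied in the new spaces, no system agreeing with $S$ has a smaller return. Finally, a metric rule cannot distinguish $S$ from its copy. ■

By symmetry, $\bar B(S)=\sum_t\min_{l\in S}\{r^l+L_\rho d_t^S(l)\}$ is the best metric upper bound. We measure losses in units of
$$W=2L_\rho\sum_{t=0}^{T-1}\alpha_t .$$
This is the width that the full sample guarantees whatever the rewards are. Indeed, $\bar B(\mathcal F)-B(\mathcal F)\le W$, with equality when all sampled rewards coincide. If $\rho$ is $\kappa L_\rho$-Lipschitz for some $\kappa<1$, then (5) also shows that the width is at least $(1-\kappa)W$.

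For fixed Lipschitz constants, let $\Lambda(T,m)$ be the infimum of the numbers $C\ge0$ such that every instance of horizon $T$ has a subsample with
$$|S|\le m,\qquad B(\mathcal F)-B(S)\le C\,W .$$

## IV. Selecting a subsample with a dictionary

For each $t\ge1$, $l$ and $i$, fix a four-tuple attaining the minimum $d_{t,i}(l)$, and call it the *$i$-predecessor* of $(t,l)$. For a binary word $w$ of length $|w|\le t$, the *$w$-ancestor* of $(t,l)$ is obtained by taking successive predecessors according to the letters of $w$. Let $c_t$ attain $\alpha_t$, and let $g_t$ attain the $t$-th maximum in $B(\mathcal F)$.

A *dictionary* $D$ is a finite set of binary words that contains the empty word and is closed under taking prefixes. Its *phrases* are the words outside $D$ whose proper prefixes all lie in $D$. There are $|D|+1$ phrases, and every infinite binary sequence splits uniquely into phrases. In particular, the phrases have total probability one under any source of independent, identically distributed letters.

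Let $\omega_1,\omega_2,\dots$ be independent letters with $\Pr\{\omega_j=i\}=p_i$. Write $p(w)$ for the probability of a word $w$, and set
$$I_n=-\log p(\omega_1\cdots\omega_n),\qquad\text{so that}\quad \mathbb E I_n=nH .$$
Let $\pi_j$ be the probability that a phrase of $\omega$ ends at position $j$.

> **Inputs:** The sample $\mathcal F$, the state $x_0$, the policy $h$, the constants in (1), and a dictionary $D$.
>
> **Output:** A subsample $S$ with $|S|\le2T|D|$.
>
> **Algorithm:**
> 1. Run (3) on $\mathcal F$, recording the predecessors and the four-tuples $c_t$ and $g_t$.
> 2. For every $t$ and every $w\in D$ with $|w|\le t$, keep the $w$-ancestors of $(t,c_t)$ and $(t,g_t)$.

TABLE I. SELECTING A SUBSAMPLE WITH A DICTIONARY.

To analyze Table I, we follow a random branch of the optimal certificate backward in time. Whenever the branch leaves the dictionary, we restart it from the four-tuple $c_t$ of the current stage.

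**Theorem 4.1 (Loss of the selected subsample):** The output of Table I satisfies
$$B(\mathcal F)-B(S)\le2L_\rho\sum_{t=0}^{T-1}\sum_{j=1}^t\pi_jL^j\alpha_{t-j}. \tag{7}$$

*Proof:* Let $\Delta_t(l)=d_t^S(l)-d_t(l)$, so that $\Delta_0=0$. If the $i$-predecessor $k$ of $(t,l)$ belongs to $S$, then
$$d^S_{t,i}(l)-d_{t,i}(l)\le p_iL\,\Delta_{t-1}(k). \tag{8}$$
In all cases, we may use $c_{t-1}\in S$ in (3). Together with (6), this gives
$$d^S_{t,i}(l)-d_{t,i}(l)\le p_iL\big(\Delta_{t-1}(c_{t-1})+2\alpha_{t-1}\big). \tag{9}$$

Fix $t$ and put $l_t=g_t$. For $j=1,\dots,t$, let $l_{t-j}=c_{t-j}$ if a phrase of $\omega$ ends at $j$. Otherwise, let $l_{t-j}$ be the $\omega_j$-predecessor of $(t-j+1,l_{t-j+1})$. The letters read since the last completed phrase form a word of $D$, so every $l_{t-j}$ belongs to $S$.

Conditioning on $\omega_1,\dots,\omega_{j-1}$ and applying (8) or (9) to each value of $\omega_j$, we obtain
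$$\mathbb E\,\Delta_{t-j+1}(l_{t-j+1})\le L\,\mathbb E\,\Delta_{t-j}(l_{t-j})+2L\pi_j\alpha_{t-j}.$$
Multiplying by $L^{j-1}$ and summing over $j$ gives $\Delta_t(g_t)\le2\sum_{j=1}^t\pi_jL^j\alpha_{t-j}$. Since every $g_t$ belongs to $S$, we have $B(\mathcal F)-B(S)\le L_\rho\sum_t\Delta_t(g_t)$. ■

When $L<1$, we denote by $\beta\in(0,1)$ the solution of
$$L_f^\beta+(L_hL_f)^\beta=1,$$
and we write $\gamma(w)=L^{|w|}p(w)$. Then $\gamma(w)^\beta$ is the probability of $w$ under the source with letter probabilities $(p_iL)^\beta$. These numbers therefore sum to one over the phrases of any dictionary.

**Corollary 4.2 (Upper bounds on $\Lambda$):** Suppose that $\lambda=\log\frac{\mu m}{2T}>0$.

1) For every $L$, $\ \Lambda(T,m)\le\mathbb E\lfloor I_{T-1}/\lambda\rfloor\le H(T-1)/\lambda$.

2) If $L=1$, then $\Lambda(T,m)\le H(T-1)/(2\lambda)$.

3) If $L<1$, then $\Lambda(T,m)=O\big((m/T)^{1-1/\beta}\big)$ as $m/T\to\infty$, uniformly in $T$.

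*Proof:* For 1) and 2), take the Khodak dictionary $D=\{w:p(w)>2^{-\lambda}\}$. Every phrase has probability in $(\mu2^{-\lambda},2^{-\lambda}]$, so $|D|\le2^\lambda/\mu=m/(2T)$. The first $n$ letters of $\omega$ contain at most $\lfloor I_n/\lambda\rfloor$ complete phrases. Hence
$$\sum_{j=1}^n\pi_j\le\mathbb E\lfloor I_n/\lambda\rfloor\le nH/\lambda .$$
By (6), $L^j\alpha_{t-j}\le\alpha_t$, and 1) follows from (7).

If $L=1$, the double sum in (7) is at most $(H/\lambda)\sum_s(T-1-s)\alpha_s$. Since $\alpha_s$ is nondecreasing, Chebyshev's sum inequality gives 2).

For 3), take $D=\{w:\gamma(w)>\eta\}$ with $\eta=(m/(2T))^{-1/\beta}/(\mu L)$. For large $m/T$ we have $\eta<1$. Every phrase satisfies $\mu L\eta<\gamma(w)\le\eta$. Since the numbers $\gamma(w)^\beta$ sum to one over the phrases,
$$|D|\le(\mu L\eta)^{-\beta}=\frac m{2T},\qquad G:=\sum_{w\text{ phrase}}\gamma(w)\le\eta^{1-\beta}.$$
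Successive phrases are independent and identically distributed, so $\sum_{j\ge1}\pi_jL^j=G+G^2+\cdots$. By (7), $\Lambda(T,m)\le G/(1-G)$. ■

Without feedback the tree does not branch. If $L_h=0$, then $d_{t,1}^S(l)$ does not depend on $S$. Keeping each $g_t$ and its successive 0-predecessors then gives $B(S)=B(\mathcal F)$ with $|S|\le T(T+1)/2$.

## V. Tightness of the selection

We now show that no way of choosing the subsample does asymptotically better. We build a sample on which the places where a backward walk leaves $S$ encode the letters that drive the walk. A small subsample must then be left often.

Let $\sigma_t=\max(1,L)^t$. A *name* is a pair $l=(j,w)$, where $0\le j<T$ and $w$ is a binary word with $|w|\le j+1$. Its *stage* is $j-|w|$, and it is a *root* if $w$ is empty. For a name of nonnegative stage and a letter $i$, write $li=(j,wi)$.

Let $Z$ be the $\ell_1$ space with one basis vector $b_l$ for each name. Let $\Pi$ be the linear map that sends $b_{li}$ to $b_l$ and sends the basis vectors of roots to zero. Let $\psi$ be the linear form with $\psi(b_{(j,w)})=1$ if $|w|=1$, and $0$ otherwise. Both have norm one. Take $X=\mathbb R\times Z$ with the sum norm, $U=Z$, $x_0=0$, and
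$$\begin{aligned}
f((\theta,z),u)&=\big(L_f\theta+M,\ L_f\Pi(z+u)\big),\\
\rho((\theta,z),u)&=L_\rho\psi(z+u),\qquad h(t,(\theta,z))=L_hz .
\end{aligned}$$
These maps satisfy (1). The trajectory is $x_t=(\theta_t,0)$, $u_t=0$, where $\theta_t=M\sum_{s<t}L_f^s$. We choose $M$ so large that
$$(\mu\min(1,L))^T\,|\theta_t-\theta_s|\ge(2T+2)\sigma_T\qquad(0\le s<t\le T). \tag{10}$$

The sample contains one four-tuple for each name $l$ of stage $t\ge0$:
$$x^l=(\theta_t,\ p_0\sigma_tb_{l0}),\qquad u^l=p_1\sigma_tb_{l1},\qquad y^l=(\theta_{t+1},\ p_0L\sigma_tb_l).$$
Its reward is $L_\rho\sigma_t$ if $l$ is a root, and $0$ otherwise. For $t\geq1$, if $k$ has stage $t-1$ and $l$ has stage $t$, then
$$\delta_{t,i}(k,l)=p_i\big(\sigma_t-L\sigma_{t-1}+2L\sigma_{t-1}\mathbf 1\{k\ne li\}\big). \tag{11}$$

Induction with (11), together with (5), shows that $d_t(l)=\sigma_t$ whenever $l$ has stage $t$. For other four-tuples, $d_t(l)$ is larger, by (5) and (10). Hence $\alpha_t=\sigma_t$, and the roots give $B(\mathcal F)=J=0$.

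For a subsample $S$, write the $t$-th term of (4) as $-2L_\rho\sigma_t\Lambda_t$. Then $\Lambda_t\ge0$, and
$$\frac{B(\mathcal F)-B(S)}W=\frac{\sum_t\sigma_t\Lambda_t}{\sum_t\sigma_t}. \tag{12}$$

**Lemma 5.1 (Loss at one stage):** Let $|S|\le m$ and $1\le t<T$.

1) If $L\ge1$, then for every integer $1\le n\le\min(T,m)$ and every $a>0$,
$$\Lambda_t\ge n\Big(\Pr\{I_t\ge a\}-2^{-a}(2em/n)^n\Big).$$

2) If $L<1$, let $m_t$ be the number of names of the form $(t,w)$ in $S$. If $(m_t+1)L^{\beta(t+1)}\le1/2$, then
$$\Lambda_t\ge2^{-1/\beta}(m_t+1)^{1-1/\beta}.$$

*Proof:* Let $l_t\in S$ attain the $t$-th maximum in (4), and fix minimizers in (3) for the subsample $S$. For $j=1,\dots,t$, let $l_{t-j}\in S$ be the minimizer for $d^S_{t-j+1,\omega_j}(l_{t-j+1})$.

Suppose first that, for some $\omega$ and some $j\ge0$, the name $l_{t-j}$ does not have stage $t-j$. By (3), (5) and (10),
$$d_t^S(l_t)\ge(\mu L)^jd^S_{t-j}(l_{t-j})\ge(2T+2)\sigma_T .$$
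All sampled rewards are at most $L_\rho\sigma_T$. Thus $\Lambda_t\ge T$, and both claims hold.

Otherwise, (11) applies at every step. Call step $j$ a *jump* if $l_{t-j}\ne l_{t-j+1}\omega_j$. Unfolding (3) gives
$$d_t^S(l_t)=\sigma_t+2\sum_{j=1}^tL^j\sigma_{t-j}\Pr\{j\text{ is a jump}\}.$$
Therefore
$$\Lambda_t=\tfrac12\mathbf 1\{l_t\text{ is not a root}\}+\sum_{j=1}^t\min(1,L)^j\Pr\{j\text{ is a jump}\}. \tag{13}$$

- *Case $L\ge1$.* Let $N$ be the number of jumps, so that $\Lambda_t\ge\mathbb EN\ge n\Pr\{N\ge n\}$. Mark all jumps and also step $t$. Associate with $\omega_1\cdots\omega_t$ the set of names
$$\{\,l_{t-j+1}\omega_j:\ j\text{ is marked}\,\}.$$
The name $l_{t-j+1}\omega_j$ has stage $t-j$, so it determines $j$. If $j'$ is the previous marked step, or $0$ if there is none, then the last $j-j'$ letters of this name are $\omega_{j'+1}\cdots\omega_j$. The set therefore determines $\omega_1\cdots\omega_t$.

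  The set has at most $N+1$ elements, all taken from the at most $2m$ names $li$ with $l\in S$. Hence the number of words with $N<n$ is at most $\sum_{k\le n}\binom{2m}k\le(2em/n)^n$. Those that also satisfy $I_t\ge a$ have total probability at most $2^{-a}(2em/n)^n$. This proves 1).

- *Case $L<1$.* If $l_t$ is not a root, then $\Lambda_t\ge1/2$ and the claim holds. Otherwise, let $D$ be the dictionary of words of length at most $t$ along which no jump occurs. Each $w\in D$ satisfies $(t,w)\in S$, so $D$ has at most $m_t+1$ phrases.

  Call a phrase *short* if its length is at most $t$. A short phrase ends with a jump, so (13) gives $\Lambda_t\ge\sum_{w\text{ short}}\gamma(w)$. The other phrases have length $t+1$ and contribute at most $(m_t+1)L^{\beta(t+1)}\le1/2$ to $\sum_w\gamma(w)^\beta=1$. By Hölder's inequality,
$$\tfrac12\le\sum_{w\text{ short}}\gamma(w)^\beta\le\Lambda_t^\beta\,(m_t+1)^{1-\beta}.$$
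This proves 2). ■

**Theorem 5.2 (Entropy law):** Fix the Lipschitz constants, and let $T\to\infty$ with $m=m(T)$.

1) If $m/T\to\infty$ and $\log m=o(T)$, then
$$\Lambda(T,m)=\begin{cases}
(1+o(1))\,\dfrac{HT}{\log(m/T)}&\text{if }L>1,\\[2ex]
(1+o(1))\,\dfrac{HT}{2\log(m/T)}&\text{if }L=1,\\[2ex]
\Theta\big((m/T)^{1-1/\beta}\big)&\text{if }L<1 .
\end{cases}$$

2) If $L>1$, $(\log m)/T\to R\in(0,\infty)$, and $H/R$ is not an integer, then
$$\Lambda(T,m)\longrightarrow\lfloor H/R\rfloor .$$

*Proof:* The upper bounds follow from Corollary 4.2, since $\lambda=\log(m/T)+O(1)$. In 2), the variable $I_{T-1}/\lambda$ is bounded and converges in probability to $H/R$, so the expectation of its integer part tends to $\lfloor H/R\rfloor$.

For the lower bounds we estimate (12), uniformly over all subsamples with $|S|\le m$.

- *Part 1), $L\ge1$.* Put $\nu=\log(m/T)$ and fix $\varepsilon\in(0,1/3)$. For $\varepsilon T\le t<T$, apply Lemma 5.1 with
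$$n=\lfloor(1-3\varepsilon)Ht/\nu\rfloor,\qquad a=(1-\varepsilon)Ht .$$
Uniformly in these $t$, we have $n\to\infty$, $n\le T$ and $\log(2em/n)=\nu+O(\log\nu)$. Thus $(2em/n)^n\le2^{(1-2\varepsilon)Ht}$ for large $T$. Also $\Pr\{I_t\ge a\}\to1$ by the law of large numbers. Hence
$$\Lambda_t\ge(1-3\varepsilon-o(1))\,Ht/\nu .$$
The $\sigma_t$-weighted mean of $t\,\mathbf 1\{t\ge\varepsilon T\}$ is $T-O(1)$ if $L>1$, and $(1-\varepsilon^2)T/2+O(1)$ if $L=1$. It remains to let $\varepsilon\to0$.

- *Part 1), $L<1$.* Since $\sum_tm_t\le m$, at least $T/4$ stages satisfy both $t\ge(T-1)/2$ and $m_t\le4m/T$. Because $\log m=o(T)$, Lemma 5.1 applies to all of them for large $T$. The ratio (12) is then at least $\frac14\,2^{-1/\beta}(4m/T+1)^{1-1/\beta}$.

- *Part 2).* Let $n=\lfloor H/R\rfloor$. If $n=0$ there is nothing to prove. Otherwise, choose $\varepsilon>0$ with $nR<(1-3\varepsilon)H$, and put $a=(1-2\varepsilon)HT$. Since $(2em/n)^n=2^{nRT+o(T)}$, Lemma 5.1 gives $\Lambda_t\ge n-o(1)$ uniformly for $t\ge(1-\varepsilon)T$. As $L>1$, these stages carry a fraction $1-o(1)$ of the weight in (12). ■

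For $L>1$, the entropy $H$ is thus the critical rate. With $2^{RT}$ four-tuples and $R>H$, the loss vanishes. With $R<H$, the worst-case loss is asymptotically at least one full width $W$, since $\Lambda$ is nonincreasing in $m$.

The lower bounds are not confined to metric rules. In the copy of the above instance given by Theorem 3.2, $B(S)$ is the exact worst-case return for every $S$, including $\mathcal F$. There, the same loss is incurred by every valid method of inference from $S$, even one with unlimited computation and complete knowledge of the spaces and the policy.

## VI. Loss of a single sequence of four-tuples

We finally place the bound of [6] on the same scale. Let $\Gamma(T)$ be the least constant such that $B(\mathcal F)-B^*\le\Gamma(T)\,W$ for every instance of horizon $T$.

A single sequence can follow only one of the two predecessors at each stage. In the worst case it does best to follow the heavier one and pay for the lighter one.

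**Theorem 6.1 (Loss of $B^*$):** If $L>1$, then
$$\lim_{T\to\infty}\frac{\Gamma(T)}T=\mu=\frac{\min(1,L_h)}{1+L_h}.$$

*Proof:*

- *Lower bound.* Take $X=\mathbb R^2$ with the sum norm, $U=\mathbb R$, $x_0=0$, $\rho=0$, and
$$f((\theta,z),u)=(L_f\theta+M,\ L_f(z-u)),\qquad h(t,(\theta,z))=L_hz .$$
Define $\theta_t$ as in Section V. For each $t$, sample two four-tuples $(t,\pm)$, with state $(\theta_t,\pm p_0L^t)$ and action $\mp p_1L^t$. The successor state of $(t,\pm)$ is the state of $(t+1,\pm)$, and the policy maps it to the action of $(t+1,\mp)$. Hence $d_t(t,\pm)=L^t$. For large $M$, we get $B(\mathcal F)=-W/2=-L_\rho\sum_tL^t$.

  For large $M$, an optimal sequence in (2) uses one of $(t,\pm)$ at each time $t$. It has $\delta_0=1$ and $\delta_t\ge2\mu L^t$ for $t\ge1$, so $A_t\ge(1+2\mu t)L^t$. Therefore
$$B(\mathcal F)-B^*\ge2\mu L_\rho\sum_ttL^t=\mu\,(T-O(1))\,W .$$

- *Upper bound.* Fix $i^*$ with $p_{i^*}=1-\mu$. For a sequence $\tau$, put $\varphi_t=L^{-t}d_t(l_t)$. Put $\zeta_{t-1}=\mu$ if $l_{t-1}$ is the $i^*$-predecessor of $(t,l_t)$, and $\zeta_{t-1}=1$ otherwise. An $i$-predecessor $k$ satisfies $\delta_{t,i}(k,l)=d_{t,i}(l)-p_iL\,d_{t-1}(k)$. Together with (6), this gives
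$$L^{-t}\delta_t\le\varphi_t-\varphi_{t-1}+2\zeta_{t-1}\varphi_{t-1}.$$
Since $\delta_0=\varphi_0$, it follows that
$$L^{-t}A_t(\tau)\le\varphi_t+2\sum_{s<t}\zeta_s\varphi_s. \tag{14}$$

  The sequence $a_t=L^{-t}\alpha_t$ is nondecreasing, by (6). Fix an integer $K\geq1$ and cut the stages into consecutive blocks of length $K$, the last one possibly shorter. Call a block $[s,s']$ *flat* if $a_{s'}\le(1+4^{-K})a_s$. In a block that is not flat, take $l_t=c_t$. In a flat block, take $l_{s'}=c_{s'}$ and follow $i^*$-predecessors backward.

  Within a flat block, (3) gives $\varphi_t\ge(1-\mu)\varphi_{t-1}+\mu a_s$, so $\varphi_{t-1}-a_s\le2(\varphi_t-a_s)$. Consequently $\varphi_t\le(1+2^{-K})a_t$ at every stage.

  We can have $\zeta_s=1$ only at the end of a block or in a block that is not flat. Among the stages $s<t$, the block ends contribute at most $(T/K)a_t$ to $\sum_s a_s$. Across each block that is not flat, $a_s$ grows by a factor exceeding $1+4^{-K}$. Summing a geometric series, these blocks contribute at most $K(2+4^K)a_t$. By (14),
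$$A_t(\tau)\le2(1+2^{-K})\big(\mu T+T/K+C_K\big)\alpha_t,$$
where $C_K$ depends only on $K$.

  Finally, (5) and $B(\mathcal F)\le J$ give
$$B(\mathcal F)-B^*\le L_\rho\sum_t\big(d_t(l_t)+A_t(\tau)\big),$$
and $d_t(l_t)\le2\alpha_t$. Hence $\limsup_T\Gamma(T)/T\le(1+2^{-K})(\mu+1/K)$. Letting $K\to\infty$ completes the proof. ■

The example in this proof is an affine system with two state variables, a scalar action and $2T$ four-tuples. On it, the bracket formed by $B^*$ and its upper counterpart is about $2\mu T$ times wider than $[B(\mathcal F),\bar B(\mathcal F)]$.

## VII. Conclusions and future research

The best bound on the return that can be inferred from sampled rewards and distances costs no more to compute than the best stitched trajectory. Under feedback, however, it can depend on far more data. When $L>1$, preserving it in the worst case takes $2^{(H+o(1))T}$ four-tuples, and each smaller exponential rate with $H/R$ non-integer has an explicit integer price. When $L<1$, the loss decays as a power of the number of four-tuples kept per stage.

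These results concern the worst case over normed spaces. The upper bounds compare a subsample with the best metric rule, and a method that exploits a particular norm may extract more from the full sample. The instances of Section V have dimension exponential in $T$. We have not determined how many four-tuples are needed to preserve the exact worst-case return in Euclidean space or in a prescribed dimension.

Our subsample also depends on the policy and on the initial state. It would be useful to know the cost of preserving the bounds of a whole class of policies at once, since this is what policy optimization from a concise sample requires.
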